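# On the Query Efficiency of Learning Arithmetic Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a constant factor, how many evaluations a polynomial-time algorithm needs to learn an arithmetic read-once formula of $n$ variables exactly, over a field of at least polynomial size. For formulas built from additions and multiplications, $3n+3$ nonadaptive evaluations are sufficient and $2n$ are necessary. The algorithm uses only the value and the gradient at three random points, regardless of the size or depth of the formula. When division is allowed, $12n+6$ evaluations are sufficient. For arbitrary multilinear gates of fan-in $\ell$, the sufficient and the necessary numbers are both $(1+o(1))\,n2^\ell/\ell$ as $\ell$ and $n/\ell$ grow.

## 1 Introduction

An arithmetic formula is *read-once* if every variable labels at most one leaf. The problem of recovering such a formula from its values has been studied since the work of Hancock and Hellerstein [7] and of Bshouty, Hancock and Hellerstein [4], who gave polynomial-time algorithms. Later work made the recovery parallel [3] and deterministic [10, 13].

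The number of evaluations required has remained open. On the one hand, a counting argument shows that $O(n)$ random evaluations identify the formula over a large finite field, provided that one searches through all trees. On the other hand, the polynomial-time algorithms interpolate restrictions of the formula to pairs or triples of variables, and to our knowledge none has a subquadratic query bound. In the terminology of Bshouty's survey [2], the question is whether the class is *optimally learnable*, that is, learnable in polynomial time with a number of queries within a constant factor of the minimum. For sparse polynomials, Ben-Or and Tiwari [1] gave a result of this kind.

We answer this question affirmatively. Our results cover the following models.

- **Sum-product formulas:** the gates are $+$ and $\times$, with arbitrary constants. The tree is unknown and may have any depth.
- **Rational formulas:** the gates are $+,-,\times,\div$, as in [3, 4].
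- **Formulas with general gates:** every gate is an unknown multilinear polynomial of at most $\ell$ inputs.
- **Formulas with nonparametric leaves:** in a division-free formula, every variable first passes through an unknown univariate function.

We make four contributions. First, we show that the values and gradients at three random points determine a sum-product formula, and that it can be computed from them with $O(n^2)$ field operations. This takes $3n+3$ evaluations. Second, we extend the algorithm to general gates, nonparametric leaves, and formulas with few relevant variables. Third, we give lower bounds showing that the number of evaluations is optimal up to a constant factor, which tends to one for large fan-in. They also show that two gradients do not suffice over fields of polynomial size. Finally, we treat division, in every characteristic.

For comparison with earlier methods, the criterion that we test goes back to Leontief [8]: a group of variables acts through a single function when the direction of the gradient in those variables does not depend on the others. Udrescu et al. [14] apply it recursively to a fitted neural network, as a heuristic for symbolic regression. Collapsing a subformula into a new variable is also a familiar step in read-once learning [4, 5]. Our new step is to run all the tests, at all levels of the tree, on the same constant number of gradients. Gradient queries were studied for two-layer networks by Milli et al. [9], whose query bound grows with the number of hidden units.

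Section 2 defines the model. Sections 3 and 4 give the sufficient and the necessary numbers of queries, and Section 5 treats division. Appendix A contains the full proofs of the lemmas.

## 2 Read-Once Formulas and the Exact Learning Problem

In this section, we define the learning problem and the contraction step on which our algorithms rest.

**The Exact Learning Problem.** Let $\mathbb F$ be a field and let $f$ be an unknown function of $x_1,\dots,x_n$. An *evaluation query* at $a\in\mathbb F^n$ returns $f(a)$. A *first-order query* returns $f(a)$ and $\nabla f(a)$, where derivatives are formal. The learner must output a formula that equals $f$ as a polynomial or rational function. Answers are exact, and running time is measured in field operations. A variable is *relevant* if $f$ depends on it.

**The Read-Once Formula.** Fix $\ell\ge2$. Consider rooted trees in which:

1. the leaves are labeled by constants or by distinct variables;
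2. every other node has at most $\ell$ children and computes a multilinear polynomial of their values.

Let $\mathcal R_\ell$ be the set of polynomials computed by such trees. A gate $\lambda x+\mu y+\nu xy+c$ is a weighted sum if $\nu=0$, and equals $\nu(x+\mu/\nu)(y+\lambda/\nu)$ plus a constant otherwise. Thus $\mathcal R_2$ is exactly the class of read-once sum-product formulas.

Every $f\in\mathcal R_\ell$ is multilinear, so $\partial_if(a)$ is the change in $f$ when $a_i$ is increased by one. A first-order query therefore costs $n+1$ nonadaptive evaluations.

**Random Points.** A random point is *$\alpha$-spread* if its coordinates are independent and each takes any given value in $\mathbb F$ with probability at most $\alpha$. The uniform distribution on $S^n$, for a finite $S\subseteq\mathbb F$, has $\alpha=1/|S|$. In the analysis, we also allow a coordinate to be *undefined*. For a nonzero polynomial $H$, the Schwartz–Zippel lemma [12] gives

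$$\mathbb P[\text{all coordinates of }a\text{ are defined and }H(a)=0]\le\alpha\deg H.\tag{1}$$

The usual induction proves it in this form: if $H$ has degree $j$ in its last variable, then either the leading coefficient vanishes or the last coordinate is one of at most $j$ roots.

**Contraction.** For a set $A$ of variables, let $M_A$ be the $2^{|A|}$-dimensional space of multilinear polynomials in $x_A$. Let $L(f,A)$ be the space of all $g\in M_A$ that satisfy the polynomial identities

$$\partial_ig\cdot\partial_jf=\partial_jg\cdot\partial_if\qquad\text{for all }i,j\in A.\tag{2}$$

This space always contains the constants. Our first lemma says that a large space of multilinear polynomials has many independent gradients.

**Lemma 1.** *Over any field, a $d$-dimensional space of multilinear polynomials contains $\rho=\lceil\log_2d\rceil$ elements whose Jacobian matrix has a nonzero $\rho\times\rho$ minor.*

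*Proof sketch.* Compare leading monomials. ∎

**Lemma 2.** *Let $f\in\mathcal R_\ell$ have the set $V$ of relevant variables, with $|V|\ge2$.*

*(a) Some $A\subseteq V$ with $2\le|A|\le\ell$ has $\dim L(f,A)\ge2$.*

*(b) For every such $A$, the dimension is exactly 2. Any nonconstant $g\in L(f,A)$ depends on all of $A$, and $f=f'(g(x_A),x_{V\setminus A})$ for some $f'\in\mathcal R_\ell$ that depends on all of its variables.*

*(c) For every $B\subseteq V\setminus A$, we have $L(f',B)=L(f,B)$.*

*Proof sketch.* A lowest gate gives (a). Lemma 1 shows that $f$ is affine in $g$, and $f'$ is then a restriction of $f$ up to an affine change of one variable. ∎

We call the passage from $f$ to $f'$ a *contraction*. Part (b) holds even if $A$ is not the leaf set of a subtree, so the learner never has to backtrack.

## 3 Sufficient Number of Queries

In this section, we show that a number of first-order queries independent of $n$ is sufficient. We first state the algorithm, and then bound the number of points needed to test (2).

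**The Contraction Algorithm.** The input consists of $m$ records $(a,y,p)$, with $y=f(a)$ and $p=\nabla f(a)$. To *test* a set $A$, compute by linear algebra

$$\widehat L(A)=\{g\in M_A:\ \partial_ig(a_A)\,p_j=\partial_jg(a_A)\,p_i\ \text{ for all current records and all }i,j\in A\}.$$

If the dimension exceeds 2, report failure. If it equals 2, append $(A,g)$ to a queue, where $g$ is the unique element with constant term 0 and lexicographically leading coefficient 1. Sets are always tested in a fixed order.

> **Algorithm 1.**
>
> 1. Let $V$ be the set of variables that have a nonzero derivative in some record. If $V$ is empty, output the constant $y$ of the first record. Otherwise test every $A\subseteq V$ with $2\le|A|\le\ell$.
> 2. While $|V|\ge2$:
>    - Remove entries from the queue until reaching $(A,g)$ with $A\subseteq V$. Let $i$ be the first element of $A$.
>    - Replace $A$ in $V$ by a new variable $u$, which stands for $g(x_A)$.
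>    - Discard every record with $\partial_ig(a_A)=0$. In each other record, set $a_u=g(a_A)$ and $p_u=p_i/\partial_ig(a_A)$.
>    - Test every subset of $V$ of size between 2 and $\ell$ that contains $u$.
> 3. For the last variable $u$ and any remaining record, output $y+p_u(u-a_u)$, with each new variable expanded into its gate.
>
> Report failure if a required queue entry or record does not exist.

For $\ell=2$ and $m=3$, the pair $\{i,j\}$ admits a nonconstant solution exactly when the $3\times3$ matrix with rows $(p_i,\ p_j,\ a_ip_i-a_jp_j)$ is singular. Appendix B gives an example.

**Properties of the Test.** Define $\tau(1)=1$ and

$$\tau(d)=d-\max\{1,\lceil\log_2d\rceil-1\}\qquad(d\ge2).$$

The function $\tau$ is nondecreasing. Let $m_\ell$ be the number of iterations of $\tau$ that take $2^\ell$ to 1. For instance, $m_2=3$, $m_3=5$ and $m_4=7$. While $d\ge2^\ell/\ell^2$, each iteration subtracts at least $\ell-2\log_2\ell-1$. Each later iteration subtracts at least 1, and no iteration subtracts more than $\ell-1$. Hence

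$$m_\ell=(1+o(1))\,2^\ell/\ell.\tag{3}$$

The next lemma measures the progress made by one point.

**Lemma 3.** *Let $f$ be multilinear in at most $n$ variables, and let $A$ be a set of between 2 and $\ell$ relevant variables. Let $L$ be a space with $L(f,A)\subsetneq L\subseteq M_A$. There is a nonzero polynomial $H$ of degree at most $n+\ell^2$ with the following property. Whenever $H(a)\ne0$, the elements of $L$ that satisfy (2) at $a$ form a space of dimension at most $\tau(\dim L)$.*

*Proof sketch.* Equation (2) confines $\nabla g(a)$ to a line, while Lemma 1 bounds the rank of $g\mapsto\nabla g(a)$ from below. ∎

The following lemma allows us to reuse a point after a contraction.

**Lemma 4.** *Let $a$ be $\alpha$-spread, and let $g\in M_A$ be fixed with $\partial_ig\ne0$. Replace the coordinates $a_A$ by $a_u=g(a_A)$, declared undefined if some coordinate of $a_A$ is undefined or if $\partial_ig(a_A)=0$. The new point is $\alpha$-spread. The probability that $a_A$ is defined and $a_u$ is not is at most $(|A|-1)\alpha$.*

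*Proof sketch.* Condition on the coordinates in $A\setminus\{i\}$. ∎

**Exact Recovery.** We can now state the main theorem.

**Theorem 1.** *Let $f\in\mathcal R_\ell$ have $n$ variables, and let $r\ge0$ be an integer. Given first-order queries at $m=m_\ell+r$ independent $\alpha$-spread points of $\mathbb F^n$, Algorithm 1 outputs a read-once formula of fan-in at most $\ell$ for $f$, except with probability at most*

$$(2n)^\ell\binom{m}{r+1}\eta^{r+1},\qquad\text{where }\eta=(2n+\ell^2)\alpha.$$

*It uses $(2n)^\ell\,\mathrm{poly}(2^\ell,m)$ field operations.*

*Proof.* We may assume $\eta\le1$. Define the *ideal run* by using the true set of relevant variables in step 1, and the true space $L(f_s,A)$ in every test. Here $f_s$ is the polynomial obtained after $s$ contractions.

By Lemma 2(c), the outcome of a test remains valid as long as all of its variables are present. By Lemma 2(a) and (b), the ideal run therefore continues until one variable remains, and the last $f_s$ is affine. Its tests and contractions depend only on $f$, and not on the points.

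Pass each point through the contractions of the ideal run, as in Lemma 4. At every stage the $m$ points are independent and $\alpha$-spread. A record has been discarded exactly when its point has an undefined coordinate. The numbers $|A|-1$ sum to at most $n-1$, so a given record is ever discarded with probability at most $(n-1)\alpha$. By the chain rule, each remaining record holds the value and the gradient of $f_s$ at its current point.

Fix one test of the ideal run, of a set $A$ at stage $s$. Let $L_0=M_A$, and let $L_t$ be the space cut out by those of the first $t$ records that remain at this stage. Every $L_t$ contains $L(f_s,A)$. Call step $t$ *bad* if

$$L_{t-1}\ne L(f_s,A)\quad\text{and}\quad\dim L_t>\tau(\dim L_{t-1}).$$

Condition on the first $t-1$ points. By Lemma 3 and (1), step $t$ is bad with probability at most $(n-1)\alpha+(n+\ell^2)\alpha\le\eta$.

Suppose that $L_m\ne L(f_s,A)$ and that at most $r$ steps are bad. Then at least $m_\ell$ steps satisfy $\dim L_t\le\tau(\dim L_{t-1})$, and no step increases the dimension. Since $\tau$ is nondecreasing, $\dim L_m\le1$. This is impossible, because $L_m$ strictly contains a space that contains the constants. Therefore

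$$\mathbb P[L_m\ne L(f_s,A)]\le\binom m{r+1}\eta^{r+1}.\tag{4}$$

A given relevant variable has zero derivative in every record with probability at most $\eta^m$. Likewise, all records are discarded with probability at most $\eta^m$. Both probabilities are bounded by the right side of (4).

At most $2n-1$ variables ever exist, and each set is tested at most once. The number of failure events listed above is thus at most

$$\sum_{j=0}^{\ell}\binom{2n-1}{j}\le(2n)^\ell.$$

If none of them occurs, then by induction Algorithm 1 coincides with the ideal run, and a remaining record determines the last affine map. The union bound gives the stated probability. The same count of tests gives the running time. ∎

**Corollary 1.** *Draw the points uniformly from $S^n$. The following numbers of nonadaptive evaluations suffice to learn $\mathcal R_\ell$, where $\ell$ and $\varepsilon>0$ are fixed in the last two rows.*

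| Fan-in | Lower bound on the size of $S$ | Evaluations | Failure probability |
|---|---|---|---|
| $2$ | $24n^2(n+2)/\delta$ | $3n+3$ | $\delta$ |
| $\ell$ | $m_\ell(2n)^\ell(2n+\ell^2)/\delta$ | $m_\ell(n+1)$ | $\delta$ |
| $\ell$ | $n^{1+\varepsilon}$ | $O(n)$ | $O(n^{-\varepsilon})$ |
| $\ell$ | $4(2n+\ell^2)$ | $O(n\log(n/\delta))$ | $\delta$ |

*Proof.* Take $r=0$ in the first two rows and $r=\lceil\ell/\varepsilon\rceil$ in the third. In the fourth, $\eta\le1/4$, so the failure probability is at most $(2n)^\ell2^{m_\ell-r}$. ∎

**Remark 1.** Over $\mathbb R$, points with independent atomless coordinates have $\alpha=0$. Three random examples with their gradients then determine a sum-product formula with probability one. Over a small field, one may draw the points from an extension, as is customary. The output still has coefficients in the original field, since the ideal run solves linear systems over that field.

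Next, we allow unknown functions at the leaves.

**Corollary 2.** *Let $h(x)=f(\phi_1(x_1),\dots,\phi_n(x_n))$, where $f\in\mathcal R_\ell$ over $\mathbb R$ and the $\phi_i$ are unknown. Suppose that we can sample independent $X_1,\dots,X_n$ such that each $\phi_i(X_i)$ is atomless. With probability one, $m_\ell(2n+1)+1$ nonadaptive evaluations of $h$ yield a point $b$ and a formula $\tilde f\in\mathcal R_\ell$ such that*

$$h(x)=\tilde f(\psi_1(x_1),\dots,\psi_n(x_n)),\qquad\psi_i(t)=h(b_1,\dots,b_{i-1},t,b_{i+1},\dots,b_n).$$

*In particular, for $\ell=2$, a total of $6n+4$ evaluations reduces the problem to $n$ univariate problems.*

*Proof.* Sample $b$ and $m_\ell$ further points independently. Each $\psi_i$ is an affine function of $\phi_i$, with slope $\partial_if(\phi(b))$. By (1), the slope is almost surely nonzero for every relevant $i$. Absorbing the inverse affine maps into the leaves gives $\tilde f$.

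Evaluate $h(b)$. For each further point $a$ and each $i$, evaluate $h(a)$, $\psi_i(a_i)$ and $h(a^{i\leftarrow b_i})$, where the last argument is $a$ with its $i$th coordinate replaced by $b_i$. Almost surely, $\psi_i(a_i)\ne h(b)$ exactly for the relevant $i$. For these, multilinearity gives

$$\partial_i\tilde f(\psi(a))=\frac{h(a)-h(a^{i\leftarrow b_i})}{\psi_i(a_i)-h(b)}.$$

Given $b$, the relevant coordinates of $\psi(a)$ form a $0$-spread point, so Theorem 1 applies. ∎

With adaptive queries, the number of evaluations does not depend on the number of irrelevant variables.

**Corollary 3.** *Fix $\ell$, and let $f\in\mathcal R_\ell$ have $k\ge1$ relevant variables among $n$. If $|S|\ge C_\ell(nk^2+k^{\ell+1})/\delta$ for a suitable constant $C_\ell$, then $f$ can be learned with probability $1-\delta$ in expected polynomial time. The expected number of evaluations is at most $12k+m_\ell(k+1)$.*

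*Proof.* We combine random splitting [6] with the standard ratio test for a vector with one nonzero entry. Start with the group of all variables. For a group $B$, draw fresh $a$, $w$ and $w'$. The coordinates of $a$, and those of $w,w'$ in $B$, are uniform in $S$, and $w,w'$ are zero outside $B$. Three evaluations give

$$\Delta=f(a+w)-f(a),\qquad\Delta'=f(a+w')-f(a).$$

If $\Delta=0$, drop $B$. Otherwise, if $\Delta w_i'=\Delta'w_i$ for some $i\in B$, report the first such $i$. Otherwise split $B$ by independent fair coins and process both parts.

By multilinearity, a group with at most one relevant variable is never split. Each split thus separates relevant variables with probability at least $1/2$, and this can happen at most $k-1$ times. The expected number of groups is at most $1+4(k-1)\le4k$. At most $k$ variables are reported, since the reporting groups are disjoint and each contains a relevant variable.

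If $B$ contains a relevant variable, then $\Delta$ is a nonzero polynomial of degree at most $k$. If $B$ contains a relevant variable other than $i$, then $\Delta w_i'-\Delta'w_i$ is a nonzero polynomial of degree at most $k+1$, as one sees by setting $w_i=0$. A group is therefore handled incorrectly with probability at most $(n+1)(k+1)/|S|$. Hence the reported set is correct except with probability $O(nk^2/|S|)$. Set the other variables to zero and apply Theorem 1 with $r=0$. ∎

## 4 Necessary Number of Queries

In this section, we prove lower bounds by counting the members of a restricted ensemble. The bounds apply to adaptive randomized learners with unlimited running time.

Let $n\ge\ell$ and $b=\lfloor(n-1)/(\ell-1)\rfloor$. Choose disjoint blocks $B_1,\dots,B_b$ of $\ell-1$ variables each, none containing $x_1$. Define

$$h_0=x_1,\qquad h_j=\kappa_j(x_{B_j})\,h_{j-1}+\beta_j(x_{B_j}),\qquad f=\kappa h_b+\beta.\tag{5}$$

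Here $\kappa_j,\beta_j$ are multilinear with $\kappa_j(0)=1$ and $\beta_j(0)=0$, and $\kappa\ne0$ and $\beta$ are constants. Then $f\in\mathcal R_\ell$, and the number of free coefficients is

$$D=(2^\ell-2)\left\lfloor\frac{n-1}{\ell-1}\right\rfloor+2.$$

For $\ell=2$, we have $D=2n$.

**Theorem 2.** *Let $|\mathbb F|=q$.*

*(a) A learner that makes fewer than $D$ evaluation queries has success probability at most $1/(q-1)$ on some $f\in\mathcal R_\ell$.*

*(b) If $q\ge n^2$, a learner that makes at most $T$ evaluation queries has success probability at most $2q^{T-2n}/(n-1)!$ on some $f\in\mathcal R_2$.*

*Proof.* Once its coins are fixed, a learner with $T$ queries has at most $q^T$ possible outputs. Its average success probability over $N$ distinct targets is thus at most $q^T/N$.

In (5), setting all blocks to zero gives $\kappa x_1+\beta$. Setting all blocks except $B_j$ to zero gives $\kappa(\kappa_jx_1+\beta_j)+\beta$. Hence $f$ determines every coefficient, and $N=(q-1)q^{D-1}$. This proves (a).

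For (b), start from $h=x_1$ and apply the maps

$$h\mapsto h+s_jx_j(h-c_j),\qquad j=2,\dots,n,$$

in an arbitrary order, followed by $h\mapsto\kappa h+\beta$. Take $\kappa$ and the $s_j$ nonzero and the $c_j$ distinct. As before, $f$ determines $\kappa,\beta$ and all $s_j,c_j$.

If map $i$ precedes map $j$, the coefficient of the monomial $x_ix_j$ in $f$ is $-\kappa s_is_jc_i$. Since $c_i\ne c_j$, the order is determined too. Therefore

$$N=(n-1)!\;q\,(q-1)^n\prod_{j=0}^{n-2}(q-j)\ \ge\ (n-1)!\,q^{2n}\left(1-\frac{n^2-n+2}{2q}\right)\ \ge\ \frac{(n-1)!\,q^{2n}}{2}.$$

This proves (b). ∎

**Corollary 4.** *If $72n^2(n+2)\le q\le\frac12\sqrt{(n-1)!}$, then the minimum number of first-order queries needed to learn $\mathcal R_2$ with probability $2/3$ is exactly three.*

*Proof.* Three suffice by Theorem 1. Two can be simulated by $2n+2$ evaluations, which succeed with probability at most $1/2$ on some target by Theorem 2(b). ∎

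**Remark 2.** By (3), the ratio of the upper bound $m_\ell(n+1)$ to the lower bound $D$ tends to 1 as $\ell\to\infty$ and $n/\ell\to\infty$. The running time is polynomial for each fixed $\ell$.

**Remark 3.** Over $\mathbb R$ or $\mathbb C$, the bound $D$ holds for learners that compute field elements by arithmetic and root extraction. Fix the learner's constants and random choices, which generate a countable field $K$. Independent Gaussian coefficients in (5) are almost surely algebraically independent over $K$, and they are rational functions of the coefficients of $f$. After $T$ answers, the output coefficients generate a field of transcendence degree at most $T$ over $K$. Success thus requires $T\ge D$.

**Remark 4.** A constant number of gradients is possible only with randomization. Given $\lfloor n/2\rfloor$ points $a^t$, the formula $\prod_t(x_{2t-1}-a^t_{2t-1})(x_{2t}-a^t_{2t})$ has the same values and gradients at these points as the zero polynomial.

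## 5 Contraction Algorithm for Formulas with Division

In this section, we extend the method to the class $\mathcal Q$ of rational functions computed by read-once formulas over $+,-,\times,\div$ with constants.

A *Möbius map* is a map $t\mapsto(c_1t+c_2)/(c_3t+c_4)$ with nonzero determinant. Merging the operations that involve constants, negations and reciprocals puts a nonconstant $f\in\mathcal Q$ in the standard normal form [3, 4]. This is a binary tree with distinct variables at the leaves, $+$ or $\times$ at the other nodes, and a Möbius map applied to the output of every node.

Clearing denominators from the leaves upward writes the output of each node $v$ as $P_v/Q_v$, with $P_v,Q_v$ multilinear and $Q_v\ne0$. We require the oracle to be correct only where no $Q_v$ vanishes, that is, where no division by zero occurs.

**Slices.** Write $f=P/Q$, with $P,Q$ multilinear in the relevant variables. The *slice* of $f$ at $a$ in variable $i$ is

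$$\sigma_i(t)=P(a^{i\leftarrow t})/Q(a^{i\leftarrow t}).$$

Its determinant is the value at $a$ of $Q\,\partial_iP-P\,\partial_iQ$. For relevant $i$, this is a nonzero polynomial of degree at most $2n$. Call $a$ *regular* if all these determinants are nonzero. At a regular point, each such slice is a Möbius map and is determined by three of its values. Slices take the place of partial derivatives.

**Testing a Pair.** Fix relevant variables $x,y$, and let $z$ denote the others. Put $v(x,y)=(1,x,y,xy)^\top$ and write $P=\pi^\top v$ and $Q=\chi^\top v$, with $\pi,\chi\in\mathbb F[z]^4$. The $4\times4$ alternating matrices (skew-symmetric with zero diagonal) form a space of dimension 6. For such a matrix $\Omega$ over $\mathbb F$, define

$$R_\Omega(s,t)=v(s,y)^\top\,\Omega\,v(x,t),\qquad R_f(s,t)=v(s,y)^\top(\pi\chi^\top-\chi\pi^\top)\,v(x,t).$$

The coefficients of $1,s,t,st$ in these two polynomials form a $2\times4$ matrix. Its $2\times2$ minors are linear in $\Omega$ and have degree at most $2n$ in $(x,y,z)$. Let $\Lambda(f,x,y)$ be the space of all $\Omega$ for which they vanish identically.

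At a regular point, $R_f(s,t)$ is the numerator of $\sigma_x(s)-\sigma_y(t)$, so the slices determine it up to a nonzero scalar. The learner can therefore impose the vanishing of the minors at that point.

**Lemma 5.** *Let $|\mathbb F|>2n^2+n$, and let $f\in\mathcal Q$ have between 2 and $n$ relevant variables.*

*(a) Some pair has $\Lambda(f,x,y)\ne0$.*

*(b) For every such pair, the space is spanned by one matrix of rank 2. Let $\pi_0,\chi_0$ be a basis of its column space, and put $P_0=\pi_0^\top v$, $Q_0=\chi_0^\top v$ and $g=P_0/Q_0$. Then $f=f'(g,z)$, where $g$ and $f'$ belong to $\mathcal Q$ and depend on all of their variables. Pairs within $z$ have the same space $\Lambda$ for $f'$ as for $f$.*

*(c) If $a$ is regular and $Q_0(a_x,a_y)\ne0$, then $(g(a_x,a_y),a_z)$ is regular for $f'$. The slices in $z$ are unchanged, and the slice in the new variable is $\sigma_x\circ g(\cdot,a_y)^{-1}$.*

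*(d) A read-once formula for $g$ can be computed with $O(1)$ operations and the solution of one quadratic equation that splits over $\mathbb F$.*

*Proof sketch.* Antisymmetry forces $\Omega$ to be a multiple of $\pi\chi^\top-\chi\pi^\top$. The plane spanned by $\pi$ and $\chi$ is then independent of $z$. ∎

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $\delta\in(0,1)$ over every field with at least $Cn^3/\delta$ elements. A read-once formula for any $f\in\mathcal Q$ of $n$ variables can be found with probability $1-\delta$ from $12n+6$ nonadaptive evaluations. The algorithm uses $O(n^2)$ field operations and solves at most $n-1$ quadratic equations.*

*Proof.* Choose a finite $S\subseteq\mathbb F$ with $\alpha=1/|S|\le\delta/(Cn^3)$. Draw six points from $S^n$. For each point $a$, evaluate $f(a)$. For each $i$, also evaluate $f$ at two points obtained by resampling $a_i$. This takes $6(2n+1)$ queries.

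By (1), each query causes a division by zero with probability at most $2n^2\alpha$. Hence, except with probability $O(n^3\alpha)$, all answers are correct, all six points are regular, and the three arguments of every slice are distinct. We then know the relevant variables and all their slices.

Run Algorithm 1 on pairs, with the test described above. Queue a pair when its solution space is spanned by one matrix of rank 2, and use the reduced echelon basis of the column space to define $g$. Update the records by Lemma 5(c), and report failure if an update is impossible. When one variable remains, its slice is the remaining function. Convert the gates by Lemma 5(d). Every Möbius map has a read-once formula, so the output is read-once.

As before, consider the ideal run that uses the spaces $\Lambda$. It depends only on $f$ and is correct by Lemma 5. Pass the points through its contractions. Declare a new coordinate undefined if one of its inputs is undefined, if $g(\cdot,a_y)$ is not a Möbius map, or if $Q_0(a_x,a_y)=0$.

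Given $a_y$, the new coordinate is an injective function of $a_x$ wherever it is defined. The points therefore stay $\alpha$-spread. Each contraction creates an undefined coordinate from defined ones with probability at most $4\alpha$ per point. All six points thus stay defined except with probability $24n\alpha$. If they started regular, they stay regular by Lemma 5(c).

Fix a test and expose the six points in order. Suppose that the current solution space strictly contains $\Lambda$. Choose an element outside $\Lambda$, and a minor that is a nonzero polynomial for this element. By (1), the next point is defined and annihilates this minor with probability at most $2n\alpha$. Outside these events, the dimension drops at every step until the space equals $\Lambda$. The initial dimension is 6, so six points suffice.

There are at most $2n^2$ tests, each taking $O(1)$ operations. The algorithm thus follows the ideal run except with total probability $O(n^3\alpha)$, which is at most $\delta$ for large $C$. ∎

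**Remark 5.** Root extraction is needed only to write the gates with $+,-,\times,\div$. It cannot be avoided for that purpose, since computing square roots reduces to learning such formulas [4]. As $\mathcal R_2\subseteq\mathcal Q$, Section 4 shows that the query bound of Theorem 3 is optimal up to a constant factor.

## 6 Concluding Remarks

Several questions remain. For sum-product formulas, the best leading constant achievable in polynomial time lies between 2 and 3, and we have not determined it. Our algorithms are randomized, and it would be interesting to obtain a linear number of evaluations deterministically. Finally, we assumed exact answers. A version for noisy real data would require quantitative bounds on the conditioning of the tests.

## Appendix A. Detailed Proofs

### A.1 Proof of Lemma 1

Gaussian elimination gives a basis of $d$ monic polynomials with distinct lexicographically leading monomials. Their exponent vectors are $d$ distinct $0/1$ vectors, which we view over the given field.

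Suppose that their span has dimension $\rho'$. Projection onto some $\rho'$ coordinates is injective on the span, so $d\le2^{\rho'}$ (this observation is used in [11]). Hence $\rho'\ge\rho$. Choose basis elements $g_1,\dots,g_\rho$, with leading exponents $e_1,\dots,e_\rho$, and a set $I$ of $\rho$ coordinates, such that $E=(e_{s,i})_{s\le\rho,\,i\in I}$ is invertible.

The operator $x_i\partial_i$ multiplies each monomial by its exponent of $x_i$. Thus $x_i\partial_ig_s$ equals $e_{s,i}x^{e_s}$ plus monomials smaller than $x^{e_s}$. It follows that the coefficient of $x^{e_1+\dots+e_\rho}$ in $\det(x_i\partial_ig_s)$ is $\det E\ne0$. Since

$$\det(x_i\partial_ig_s)=\Big(\prod_{i\in I}x_i\Big)\det(\partial_ig_s),$$

the Jacobian minor is nonzero. ∎

### A.2 Proof of Lemma 2

(a) Take a formula for $f$ and set the variables outside $V$ to zero. Choose a lowest node whose subtree contains at least two variables. Each child subtree contains at most one, so the set $A$ of these variables has $2\le|A|\le\ell$. Let $g\in M_A$ be the polynomial at this node.

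Every gate on the path to the root is affine in its input from that path. Hence $f=\kappa g+\beta$, where $\kappa,\beta$ do not involve $A$. (This standard path identity is used in [15] to fit the weight of a leaf.) It gives $g\in L(f,A)$, and $g$ is nonconstant because $f$ depends on $A$.

(b) Let $g\in L(f,A)$ be nonconstant, and put $K=\mathbb F(x_{V\setminus A})$. View $1,g,f$ as multilinear polynomials in $x_A$ over $K$. By (2), every $2\times2$ Jacobian minor of any two elements of their span vanishes. By Lemma 1, the span has dimension at most 2. Thus $f=\kappa g+\beta$ with $\kappa,\beta\in K$. Comparing coefficients shows that $\kappa,\beta$ are multilinear polynomials.

Since $f$ depends on all of $A$, so does $g$, and $\kappa\ne0$. It follows that every element of $L(f,A)$ lies in the $K$-span of $1$ and $f$. Linear independence in $M_A$ is preserved when scalars are extended to $K$, so $\dim L(f,A)=2$.

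Set $f'=\kappa u+\beta$. It depends on all of its variables, because $f$ does. Fix $i\in A$. The nonzero multilinear polynomial $\partial_ig$ is nonzero at some $c\in\{0,1\}^{A\setminus\{i\}}$, so $g(\cdot,c)$ is an invertible affine map. In a formula for $f$, substitute $c$ for $x_{A\setminus\{i\}}$ and $g(\cdot,c)^{-1}(u)$ for $x_i$. The result is a read-once formula of fan-in at most $\ell$ for $f'$.

(c) The polynomial $g$ is transcendental over $K$, so the substitution $u\mapsto g$ is injective on polynomials. It commutes with $\partial_j$ for $j\in B$. Therefore (2) holds on $B$ for $f'$ exactly when it holds for $f$. ∎

### A.3 Proof of Lemma 3

Let $d=\dim L\ge2$. If $d=2$, choose $g\in L\setminus L(f,A)$, and let $H$ be a nonzero polynomial of the form $\partial_ig\,\partial_jf-\partial_jg\,\partial_if$. Its degree is at most $n+\ell$. When $H(a)\ne0$, the element $g$ is excluded, and the dimension is at most $1=\tau(2)$.

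If $d\ge3$, let $J$ be the minor given by Lemma 1, of order $\rho=\lceil\log_2d\rceil$, where $2\le\rho\le\ell$. Put $H=J\,\partial_if$ for any $i\in A$. Then $H\ne0$ and $\deg H\le\ell^2+n$.

When $H(a)\ne0$, the linear map $g\mapsto\nabla g(a_A)$ has rank at least $\rho$ on $L$, and the vector $(\partial_jf(a))_{j\in A}$ is nonzero. The solutions of (2) at $a$ are the preimage of the line through this vector. They form a space of dimension at most $d-\rho+1=\tau(d)$. ∎

### A.4 Proof of Lemma 4

The new coordinate is a function of $a_A$, so the coordinates remain independent. Condition on $a_{A\setminus\{i\}}$. If one of these coordinates is undefined, then so is $a_u$. Otherwise they determine $\partial_ig(a_A)$. If this value is zero, then $a_u$ is undefined. If it is nonzero, then $a_u$ is an injective affine function of $a_i$ wherever $a_i$ is defined.

In each case, $a_u$ takes any given value in $\mathbb F$ with probability at most $\alpha$. The last claim is (1) applied to $\partial_ig$, whose degree is at most $|A|-1$. ∎

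### A.5 Proof of Lemma 5

Let $K=\mathbb F(z)$. Since $f$ depends on $x$, the vectors $\pi,\chi$ are independent over $K$, and $R_f\ne0$.

Any representation of $f$ as a ratio of polynomials multilinear in $x,y$ is in lowest terms over $K$. Indeed, canceling a common factor that involves $x$ would leave a ratio free of $x$, and similarly for $y$. Such a representation is therefore unique up to a scalar in $K$.

We claim that

$$\Omega\in\Lambda(f,x,y)\iff\Omega=\lambda(\pi\chi^\top-\chi\pi^\top)\ \text{ for some }\lambda\in K.\tag{6}$$

The right side clearly implies the left. Conversely, if the minors vanish identically, then $R_\Omega=\lambda(x,y,z)R_f$ for a rational function $\lambda$. Exchange $s$ with $x$ and $t$ with $y$. Both $R_\Omega$ and $R_f$ change sign, so $\lambda(x,y,z)=\lambda(s,t,z)$, and hence $\lambda\in K$. The 16 products of an entry of $v(s,y)$ and an entry of $v(x,t)$ are distinct monomials, which gives (6).

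(a) Choose sibling leaves $x,y$ in the normal form, and write their parent's output as $\pi_0^\top v/\chi_0^\top v$ with $\pi_0,\chi_0\in\mathbb F^4$. The path from this parent to the root composes Möbius maps over $K$. By uniqueness of the representation, $\pi,\chi$ and $\pi_0,\chi_0$ span the same plane. By (6), the nonzero matrix $\pi_0\chi_0^\top-\chi_0\pi_0^\top$ belongs to $\Lambda(f,x,y)$.

(b) By (6), any two nonzero elements of $\Lambda(f,x,y)$ are proportional over $K$, and hence over $\mathbb F$. Each has rank 2, and its columns span the same plane over $K$ as $\pi,\chi$. Thus

$$\begin{pmatrix}P\\Q\end{pmatrix}=M(z)\begin{pmatrix}P_0\\Q_0\end{pmatrix}$$

for a matrix $M$ with $\det M\ne0$. The entries of $M$ are $\mathbb F$-linear combinations of the entries of $\pi,\chi$, so they are multilinear. Define $(P',Q')^\top=M(z)(u,1)^\top$ and $f'=P'/Q'$. Then $f=f'(g,z)$, and both $g$ and $f'$ depend on all of their variables because $f$ does.

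Choose $c\in\mathbb F$ such that $g(\cdot,c)$ is a Möbius map and no denominator $Q_v$ vanishes identically at $y=c$. Similarly, choose an assignment $c'$ to $z$ such that $\det M(c')\ne0$ and no $Q_v$ vanishes identically at $z=c'$. In each case it suffices to avoid the zeros of a nonzero polynomial of degree at most $(2n-1)n+2n<|\mathbb F|$. Then

$$f'(u,z)=f\big(g(\cdot,c)^{-1}(u),\,c,\,z\big),\qquad g(x,y)=M(c')^{-1}\big(f(x,y,c')\big),$$

where $M(c')$ acts as a Möbius map. Both functions therefore belong to $\mathcal Q$.

Now consider a pair within $z$. Up to a common scalar, its coefficient vectors for $f$ arise from those for $f'$ by the substitution $u\mapsto g$. This substitution is a field embedding that fixes $\mathbb F$. It preserves, in both directions, proportionality to a matrix over $\mathbb F$. By (6), the space $\Lambda$ is unchanged.

(c) We have $P=Q_0\,P'(g,z)$ and $Q=Q_0\,Q'(g,z)$. In each slice in $z$, the numerator and the denominator are thus scaled by the same nonzero number, so the slice is unchanged and nondegenerate.

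The matrix of $\sigma_x$ is the product of $M(a_z)$ and the matrix of $g(\cdot,a_y)$. Since $a$ is regular, both factors are invertible. The new slice is $M(a_z)=\sigma_x\circ g(\cdot,a_y)^{-1}$.

(d) By (b), $g$ is a Möbius function of the product or the sum of two Möbius maps $l_1(x)/l_2(x)$ and $l_3(y)/l_4(y)$. Identify a multilinear polynomial in $x,y$ with its $2\times2$ coefficient matrix, and find the projective roots of the quadratic form $\det(\lambda P_0+\mu Q_0)$.

In the product case, the span of $P_0,Q_0$ has the basis $l_1l_3,\ l_2l_4$. In this basis, the form is a nonzero multiple of $\lambda\mu$. Its two distinct roots give these two polynomials up to scalars. Factoring the two rank-one matrices writes their ratio as a product of univariate Möbius maps.

In the sum case, the span has the basis $l_1l_4+l_2l_3,\ l_2l_4$. The form is a nonzero multiple of $\lambda^2$, and its double root gives $l_2l_4$ up to a scalar. Dividing any independent member of the span by it gives a function $\tilde g$ that is a sum of univariate Möbius maps. Explicitly, $\tilde g(x,y)=\tilde g(x,c_2)+\tilde g(c_1,y)-\tilde g(c_1,c_2)$ for any $c_1,c_2$ with $l_2(c_1)l_4(c_2)\ne0$.

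The number of distinct roots tells the two cases apart. In both, a change of basis expresses $g$ as a Möbius function of the ratio found. ∎

## Appendix B. An Illustration of Algorithm 1

Let $f=(x_1x_2+1)x_3$ over $\mathbb Q$, with the following records.

| Point | Value | Gradient |
|---|---|---|
| $(1,1,1)$ | $2$ | $(1,1,2)$ |
| $(1,2,1)$ | $3$ | $(2,1,3)$ |
| $(2,1,3)$ | $9$ | $(3,6,3)$ |

1. The test matrices of $\{1,3\}$ and $\{2,3\}$ both have determinant 3, so these pairs are rejected.
2. The matrix of $\{1,2\}$ has rows $(1,1,0)$, $(2,1,0)$ and $(3,6,0)$. It has rank 2 and yields $u=x_1x_2$.
3. Across the three records, $u$ takes the values $1,2,2$, and $p_u=p_1/a_2$ takes the values $1,1,3$.
4. For $g=\lambda u+\mu x_3+\nu ux_3$, the test reads $\lambda(2,3,3)+(\nu-\mu)(1,1,3)=0$. Hence $g=ux_3+x_3$.
5. The last variable takes the values $2,3,9$ and has derivative 1 in every record. The output is $(x_1x_2+1)x_3$.
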